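\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ab}{Ab}
\DeclareMathOperator{\spn}{span}

\title[An Entropy Law for Space-Time Sampling]{An Entropy Law for Space-Time Sampling of Affine Graph Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
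\keywords{Dynamical sampling; Bandlimited graph signals; Source recovery; Sensor scheduling; Interlacing families}

\begin{document}

\begin{abstract}
This paper determines the price, in noise amplification, of trading sensors for time. A $k$-bandlimited signal on a graph with $n$ nodes evolves by $\bx_{t+1}=A\bx_t+\bw$. The initial state and the source are unknown, $A$ acts on the band as an invertible contraction $A_k$, and only $m$ nodes may be read at each step. For every graph and every $1\le m\le k$, we prove that some schedule of $O(k)$ samples captures at least the fraction $\frac{m}{630n}|\det A_k|^{2/m}$ of the energy of every trajectory. The exponent cannot be improved. The number of moving sensors that stable recovery requires is therefore governed by the entropy $-\log|\det A_k|$, to which the source adds nothing, whereas $k$ fixed sensors are always necessary. Independent random sampling obeys the same law with an additional factor of order $\log k$ in the exponent, which is unavoidable. We also prove the law for every invertible linear system with an arbitrary finite set of sensors. This gives a dimension-free Gramian bound for sensor and actuator scheduling under a hard budget per time step.
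\end{abstract}

\maketitle

\section{Introduction}
Dynamical sampling rests on the idea that a shortage of sensors can be offset by observing a signal while it evolves \cite{LV,ADK,ACMT}. The practical question is how much stability this exchange costs.

Gong and Huang \cite{GH} studied the exchange for the affine system
\begin{equation}\label{model}
\bx_{t+1}=A\bx_t+\bw
\end{equation}
on a graph, with unknown $k$-bandlimited $\bx_0$ and $\bw$. They compared two regimes:
\begin{enumerate}[(i)]
\item \textbf{Fixed sensors:} the same nodes are read at all times;
\item \textbf{Moving sensors:} new nodes are chosen at each time.
\end{enumerate}
In both they proved a restricted isometry property (RIP) above a coherence threshold. Their experiments show that moving sensors succeed far below that threshold: two samples per step already gave exact recovery on their test graphs. Their theorem gives no information in this range, which is where time actually replaces space.

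Our objective is to find the stability that $m$ moving sensors can achieve, for every $m\ge1$. The answer is controlled by one number, the rate
\[
h=-\log|\det A_k|
\]
at which the restriction $A_k$ of $A$ to the band contracts volume. Compared with reading all $n$ nodes, a suitable schedule amplifies noise by at most an absolute constant times
\[
\sqrt{n/m}\;e^{h/m}.
\]
The first factor only reflects the smaller number of samples. The bound involves no coherence and no spectral gap, and $A$ need not be diagonalizable.

\subsection{Related work}
\subsubsection{Sampling of graph signals and their trajectories}
Puy et al.\ \cite{Puy} showed that $O(k\log k)$ random nodes suffice for a static bandlimited signal. Huang, Needell and Tang \cite{HNT} extended this to homogeneous diffusion, and \cite{GH} added the source. All three results are sufficient conditions in terms of a weighted coherence. Dynamical frames in graph Paley--Wiener spaces are studied in \cite{Bulai}. The fixed sampling vectors that determine a constant source are characterized in \cite{ADGMM}.

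\subsubsection{Sensor and actuator scheduling}
With few fixed actuators, the energy needed to control a symmetric network can grow exponentially with its size \cite{PZB}. Our Theorem~\ref{thm:lower}(ii) uses the same kind of dimension count. Siami, Olshevsky and Jadbabaie \cite{SOJ} approximated the full Gramian with few active actuators \emph{on average}. They noted that this is impossible in general if the budget must hold at every step, which is our setting. Under that constraint, Joseph and Murthy \cite{JM} characterized controllability, and Ballotta, Joseph and Thete \cite{BJT} constructed schedules of full rank whose energy is reduced heuristically. The greedy guarantee in \cite{KSJM} compares a regularized trace with the unknown optimum, up to an additive term. See \cite{survey} for a recent survey. We know of no earlier dimension-free comparison with the full Gramian that holds for general systems under a budget per step.

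\subsubsection{Entropy and selection methods}
The number $h$ is the topological entropy of the time-reversed dynamics. Its analogue for unstable eigenvalues governs the data-rate theorems of control \cite{NE,TM}, and our Theorem~\ref{thm:lower}(iv) is a volume argument of that type. In those theorems the encoder can be designed freely, while our measurements come from a prescribed list.

We use the interlacing families and multivariate barriers of Marcus, Spielman and Srivastava \cite{MSS,MSSicm}, with a lower barrier as in \cite{BSS}. The barrier argument of \cite{MSS} starts from a bound on the expected squared norm of each random vector. No useful bound of this kind holds here, because the first time step may carry most of the information. The new step is to bound the barrier in terms of itself, using the fact that a shift in time multiplies every determinant by the same constant. For random sampling we apply this idea to the leverage-reducing weights of Cohen et al.\ \cite{Cohen}.

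\subsection{Summary of contributions}
\begin{itemize}
\item The entropy law on graphs: $O(k)$ samples, taken $m$ at a time, recover $\bx_0$ and $\bw$ with stability constant at least $e^{-2h/m}/630$. For heat flow, nearly the minimal number $2k$ of samples gives the same exponent (Theorem~\ref{thm:main}).
\item The law for general systems: the same bound, with constant $1/10$, holds for every invertible linear system and every finite set of sensors (Theorem~\ref{thm:general}).
\item Random sampling at every rate: one time-independent distribution gives a weighted RIP for every $m\ge1$, at a cost of order $\log k$ in the exponent (Theorem~\ref{thm:random}).
\item Optimality: the exponent $2h/m$ cannot be improved for complete graphs, or for strong diffusion on any graph in general position. Stationary random designs meet the same obstruction on every graph (Theorem~\ref{thm:lower} and Section~\ref{sec:examples}).
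\end{itemize}
The proofs of the theorems are in Appendix~\ref{app}.

\section{Preliminaries, problem setting and notation}
\subsection{Bandlimited graph signals}
Let $L=U\Theta U^\top$ be the normalized Laplacian of a weighted graph with $n$ nodes, with $U$ orthogonal and eigenvalues $0=\theta_1\le\dots\le\theta_n$. Let $U_k$ consist of the first $k$ columns of $U$. The $k$-bandlimited signals are the elements of $\spn(U_k)$.

\subsection{Problem setting}
We assume that $A$ is known and maps $\spn(U_k)$ into itself, and that
\[
A_k:=U_k^\top AU_k\quad\text{is invertible},\qquad \|A_k\|_2\le1 .
\]
The main example is heat flow, $A=e^{-\alpha L}$ with $\alpha>0$, but $A_k$ need not be symmetric. A \emph{trajectory} is a solution of \eqref{model} with $\bx_0,\bw\in\spn(U_k)$.

Fix $1\le m\le k$ and $s\ge2$. A \emph{schedule} $\Omega=(\Omega_0,\dots,\Omega_{s-1})$ consists of $s$ lists of $m$ nodes each. As in \cite{GH}, a list may repeat a node, and sums over $\Omega_t$ count repetitions. Discarding repetitions costs at most a factor $m$ in the constant defined next.

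\begin{definition}[Stability constant]
For a schedule $\Omega$, let $\gamma(\Omega)$ be the largest number such that every trajectory satisfies
\[
\frac nm\sum_{t<s}\sum_{i\in\Omega_t}\bx_t(i)^2\ \ge\ \gamma(\Omega)\sum_{t<s}\|\bx_t\|^2 .
\]
\end{definition}
Thus $\gamma(\Omega)\ge1$ means that the samples always carry their proportional share of the energy. Section~\ref{sec:rec} shows that $\gamma(\Omega)$ determines the best possible reconstruction error.

\begin{definition}[Entropy]
For an invertible matrix $B$ with eigenvalues $\beta_j$, counted with algebraic multiplicity, let $h(B)=\sum_j\max\{0,-\log|\beta_j|\}$. We write $h=h(A_k)=-\log|\det A_k|$.
\end{definition}
For heat flow, $h=\alpha(\theta_1+\dots+\theta_k)$.

\subsection{Notation}
Time starts at $0$ unless stated otherwise. The standard basis vectors are $\delta_i$, the vector of ones is $\mathbf 1$, and $\preceq$ is the positive semidefinite order. We put $\mu=n\max_{i\le n,\,j\le k}U(i,j)^2\ge1$.

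\section{Dynamic sampling of $k$-bandlimited signals with few sensors}
\subsection{Stable embedding with $m$ samples per step}
Our main result applies to every graph.

\begin{theorem}\label{thm:main}
Let $1\le m\le k$.
\begin{enumerate}[(i)]
\item If $ms\ge60k$, there is a schedule with
\[
\gamma(\Omega)\ \ge\ \frac1{630}\,e^{-2h/m}=\frac1{630}\,|\det A_k|^{2/m}.
\]
\item If $A_k$ is symmetric positive definite and $ms\ge2k+4m$, there is a schedule with $\gamma(\Omega)\ge e^{-2h/m}/(72s^6)$.
\end{enumerate}
\end{theorem}

The trajectories form a space of dimension $2k$, so $ms\ge2k$ is necessary. The source doubles the number of unknowns, but it leaves the exponent unchanged. Indeed, the pair $(\bx_t,\bw)$ evolves in graph Fourier coordinates by the matrix $B$, and is observed through the matrix $C$, given by
\begin{equation}\label{aug}
B=\begin{bmatrix}A_k&I\\ \mathbf 0&I\end{bmatrix},\qquad C=\begin{bmatrix}U_k&\mathbf 0\end{bmatrix},
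\end{equation}
and $h(B)=h$. The next theorem shows that the law needs no structure in $B$ or $C$.

\begin{theorem}\label{thm:general}
Let $B\in\R^{d\times d}$ be invertible, $C\in\R^{n\times d}$ and $m\ge1$. Write $\by_t=CB^t\bv$. There is an integer $r$ such that, for every $N\ge1$, some schedule with $m$ samples per step satisfies
\[
\frac nm\sum_{t<N+r}\sum_{i\in\Omega_t}\by_t(i)^2\ \ge\ \frac1{10}\,e^{-2h(B)/m}\sum_{t<N}\|\by_t\|^2
\qquad\text{for all }\bv\in\R^d .
\]
If $B$ has spectral radius less than $1$, some infinite schedule satisfies this inequality with both sums taken over all $t\ge0$.
\end{theorem}

For a stable system, the observability Gramian of the schedule thus dominates $\frac m{10n}|\det B|^{2/m}$ times the full Gramian. By transposition the same holds for actuator schedules and controllability Gramians. The theorem also covers periodic and polynomial sources, which add only eigenvalues of modulus one to $B$ and hence add no entropy.

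\begin{remark}
For heat flow with $\lambda_j=e^{-\alpha\theta_j}$, the quantities in \cite{GH} satisfy $\nu^{(2)}(t)\ge\max\{k,t^2\}$ and $c_{A,k,s}\le\min\{s,(1-\lambda_k^2)^{-1}\}$. The sampling condition there therefore forces
\[
m\ge\max\Big\{3k(1-\lambda_k^2),\ \tfrac32\sqrt k\Big\}\log\frac{4k}{\epsilon}
\]
for every $s\ge2$. Theorem~\ref{thm:main} gives a constant bound once $m\ge h$ and remains valid down to $m=1$.
\end{remark}

\subsection{Restricted isometry property}
Theorems~\ref{thm:main} and~\ref{thm:general} are existence statements, and we do not give a polynomial-time construction of their schedules. Independent random sampling comes within a logarithmic factor of their exponent.

\begin{theorem}\label{thm:random}
Let $\delta,\epsilon\in(0,1)$ and $\ell=\delta^{-2}\log(4k/\epsilon)$, and suppose that $ms\ge300k\ell$. There are a probability distribution $\bp\ge\frac1{2n}$ on the nodes and weights
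\[
e^{-K_0(1+h\ell/m)}\le\omega_{t,i}\le1,
\]
where $K_0$ is an absolute constant, with the following property. If all $ms$ nodes of $\Omega$ are drawn independently from $\bp$, then with probability at least $1-\epsilon$ every trajectory satisfies
\[
(1-\delta)\sum_{t<s}\sum_{i=1}^n\omega_{t,i}\bx_t(i)^2
\le\sum_{t<s}\sum_{i\in\Omega_t}\frac{\omega_{t,i}\bx_t(i)^2}{m\bp(i)}
\le(1+\delta)\sum_{t<s}\sum_{i=1}^n\omega_{t,i}\bx_t(i)^2 .
\]
On this event $\gamma(\Omega)\ge\frac{1-\delta}2e^{-K_0(1+h\ell/m)}$. If $A_k$ is diagonal, the statement holds for the uniform distribution after $\ell$ is replaced by $\mu\ell$.
\end{theorem}

If the distribution may depend on time, as in \cite{GH}, it can be obtained on any graph from the explicit iteration in Remark~\ref{rem:iter}.

\subsection{Optimality}
The following bounds hold for every horizon $s\ge2$.

\begin{theorem}\label{thm:lower}
\begin{enumerate}[(i)]
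\item If the sensors are fixed and $m<k$, then $\gamma(\Omega)=0$.
\item Let $A_k$ be diagonal with entries $|\lambda_1|\ge\dots\ge|\lambda_k|$. For every schedule and all integers $T\ge0$ and $mT<j\le k$,
\[
\gamma(\Omega)\le\frac{\mu j}{j-mT}\,|\lambda_{k-j+1}|^{2T}.
\]
\item Let $A=e^{-\alpha L}$. Suppose that $\theta_1,\dots,\theta_k$ are distinct and no $m\times m$ minor of $U_k$ vanishes. There is a constant $K$, depending only on the graph, $k$, $m$ and $s$, such that for all $\alpha>0$ and all schedules
\[
\gamma(\Omega)\le K\|A_k^{-1}\|_2^2\,e^{-2h/m}.
\]
\item Let $(\Omega_t)_{t\ge0}$ be any stationary random sequence of lists of $m$ nodes, and let $g>0$. If $\gamma(\Omega_0,\dots,\Omega_{s-1})\ge g$ with probability at least $1-\epsilon$, then
\[
1+\frac{nk\|A_k^{-1}\|_2^2}{mg}\ \ge\ e^{(1-\epsilon)(2h-1)/m}.
\]
\end{enumerate}
\end{theorem}

The factor $\|A_k^{-1}\|_2^2$ is the loss in a single time step. Part (iii) shows that the whole determinant matters, whatever the shape of the spectrum. Part (iv) needs no further hypothesis on the graph or on $A$, and it includes independent sampling from any fixed distribution. We do not claim that $e^{-2h/m}$ is the exact order on every graph: when the eigenvectors are localized, a schedule tailored to one starting time may do better.

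\section{Reconstruction Algorithm}\label{sec:rec}
Let $\bz=(\bx_t(i))_{t<s,\,i\in\Omega_t}+\be$ be noisy samples of a trajectory. Let $(\bx_t^*)$, with source $\bw^*$, be the trajectory whose samples are closest to $\bz$ in the Euclidean norm. Finding it is a least squares problem with $2k$ unknowns.

\begin{theorem}\label{thm:rec}
If $\gamma=\gamma(\Omega)>0$, then
\[
\frac13\Big(\|\bx_0^*-\bx_0\|^2+\|\bw^*-\bw\|^2\Big)\le\sum_{t<s}\|\bx_t^*-\bx_t\|^2\le\frac n{m\gamma}\|\be\|^2 .
\]
For every reconstruction method and every $\varepsilon>0$, some trajectory and some noise with $\|\be\|=\varepsilon$ cause a squared trajectory error of at least $\frac n{m\gamma}\varepsilon^2$.
\end{theorem}

For the schedule of Theorem~\ref{thm:main}(i), the trajectory error is therefore at most $26\sqrt{n/m}\,e^{h/m}\|\be\|$.

\section{Examples}\label{sec:examples}
Let $A=e^{-\alpha L}$ and $ms\ge60k$, and let $\gamma^*$ be the maximum of $\gamma(\Omega)$ over all schedules.

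\subsection{The cycle}
Here $\theta_j=2\sin^2(\pi\lfloor j/2\rfloor/n)$, and $\mu\le2$ in the real Fourier basis. Suppose $m\le k/4$. Then $\theta_{\lfloor k/2\rfloor+1}\ge\theta_k/4\ge h/(4\alpha k)$. Take $j=\lceil k/2\rceil$ and $T=\lfloor k/(4m)\rfloor\ge k/(8m)$ in Theorem~\ref{thm:lower}(ii). Together with Theorem~\ref{thm:main} this gives
\[
\tfrac1{630}\,e^{-2h/m}\le\gamma^*\le4e^{-h/(16m)},\qquad h\asymp\alpha k^3/n^2 .
\]
In this range, order $1+h$ moving sensors are necessary and sufficient for $\gamma^*$ to stay bounded below. A single moving sensor handles bandwidths up to order $(n^2/\alpha)^{1/3}$.

\subsection{The complete graph}
Let $k=n$ be a power of two, and use the Hadamard eigenbasis, so that $\mu=1$. All nonconstant modes have the eigenvalue $\lambda=e^{-h/(n-1)}$. Suppose $\lambda\ge1/2$, and put $u=h/m$. With $j=n-1$ and $T=\lfloor\frac jm\frac u{1+u}\rfloor$ we have $j-mT\ge j/(1+u)$ and $\lambda^{2T}\le4e^{2-2u}$. Hence
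\[
\tfrac1{630}\,e^{-2h/m}\le\gamma^*\le30\,(1+h/m)\,e^{-2h/m}.
\]
The coefficient $2$ in the exponent is thus exact.

This graph also shows that Theorem~\ref{thm:random} needs its logarithm. For any distribution $\bp$, at least $n/2$ nodes have $\bp(i)\le2/n$. Each of them is missed during the first $T=\lfloor n\log n/(4m)\rfloor$ steps with probability at least $(1-o(1))n^{-1/2}$. These events are pairwise negatively correlated, so by Chebyshev's inequality two nodes $i,i'$ are missed with probability $1-o(1)$. The trajectory $\lambda^t(\delta_i-\delta_{i'})$ then gives $\gamma(\Omega)\le n\lambda^{2T}\le4n\,e^{-h\log n/(2m)}$.

\appendix
\section{Proofs}\label{app}

\subsection{Barrier functions}
A real polynomial $p(z)$ in several variables is \emph{real stable} if it does not vanish when all variables have positive imaginary part. We write $z\in\Ab(p)$ if $p(z+y)>0$ for all $y$ with nonnegative entries, and we put $\Phi_p^i=\partial_ip/p$. We use four facts from \cite[Sections 3--5]{MSS}. For the smallest root in (F4), see also \cite{MSSicm}.

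\begin{enumerate}
\item[(F1)] If $G_t\succeq0$ and $\sum_tG_t\succ0$, then $\det(\sum_tz_tG_t)$ is real stable. Real stability is preserved by $1\pm\partial_j$. It is also preserved by giving a variable a real value, unless the result is the zero polynomial. (The two signs are equivalent under $z\mapsto-z$.)
\item[(F2)] If $p$ is real stable, then on $\Ab(p)$ each $\Phi_p^i$ is nonnegative, and it is nonincreasing and convex in each variable.
\item[(F3)] For independent, finitely supported random vectors $\xi_l$ and any square matrix $Y$,
\[
\E\det\Big(Y+\sum_l\xi_l\xi_l^\top\Big)=\prod_l(1+\partial_{u_l})\det\Big(Y+\sum_lu_l\,\E\xi_l\xi_l^\top\Big)\Big|_{u=0}.
\]
\item[(F4)] For such vectors, the expected characteristic polynomial of $\sum_l\xi_l\xi_l^\top$ has only real roots. With positive probability, $\lambda_{\min}(\sum_l\xi_l\xi_l^\top)$ is at least the smallest of them.
\end{enumerate}

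The first lemma describes the effect of one sample.

\begin{lemma}\label{lem:one}
Let $p$ be real stable, $z\in\Ab(p)$, $\Phi_p^j(z)\le\psi$ and $0\le\sigma\le\frac1{2(1+\psi)}$. Put $q=(1+\partial_j)p$ and $z'=z-\sigma\delta_j$. Then $z'\in\Ab(q)$, and $\Phi_q^i(z')\le\Phi_p^i(z)$ for all $i$.
\end{lemma}

\begin{proof}
Let $y\ge0$. By (F1), the roots $-c_l$ of $u\mapsto p(z+y+u\delta_j)$ are real, and they are negative. By (F2), $\sum_l1/c_l=\Phi_p^j(z+y)\le\psi$, so $\sigma<c_l/2$ for all $l$. Hence $p(z'+y)>0$, which shows $z'\in\Ab(p)$. Taking $y=0$ gives $\Phi_p^j(z')=\sum_l1/(c_l-\sigma)\le2\psi$.

Since $q=p\,(1+\Phi_p^j)$, we have $z'\in\Ab(q)$. Using $\partial_i\Phi_p^j=\partial_j\Phi_p^i\le0$ and then convexity,
\[
\Phi_q^i(z')=\Phi_p^i(z')+\frac{\partial_j\Phi_p^i(z')}{1+\Phi_p^j(z')}
\le\Phi_p^i(z')+\sigma\,\partial_j\Phi_p^i(z')\le\Phi_p^i(z).\qedhere
\]
\end{proof}

With $\sigma=0$, the lemma says that applying $1+\partial_j$ never increases a barrier function. For $z\in\Ab(p)$, define the \emph{gain} of $m$ samples in direction $j$ by
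\begin{equation}\label{gain}
\Gamma_p^j(z)^m=\frac{(1+\partial_j)^mp(z)}{p(z)}=\prod_{l=0}^{m-1}\Big(1+\Phi^j_{(1+\partial_j)^lp}(z)\Big).
\end{equation}
The second lemma describes a whole time step in terms of its gain alone.

\begin{lemma}\label{lem:step}
Let $p$ be real stable, $z\in\Ab(p)$, $b\ge0$ and $b\,\Gamma_p^j(z)\le\frac m{2e}$. Put $q=(1+\partial_j)^mp$ and $z'=z-b\delta_j$. Then
\[
z'\in\Ab(q),\qquad q(z)\le e^{m/2}q(z'),\qquad\Gamma_q^i(z')\le\Gamma_p^i(z)\quad\text{for all }i .
\]
\end{lemma}

\begin{proof}
Let $\psi_l=\Phi^j_{(1+\partial_j)^lp}(z)$ for $0\le l<m$. By \eqref{gain}, the geometric mean of the numbers $(m-l)/(1+\psi_l)$ is $(m!)^{1/m}/\Gamma_p^j(z)$. This is at least $2b$, since $m!\ge(m/e)^m$. Fix $l$ with $(m-l)/(1+\psi_l)\ge2b$.

Apply Lemma~\ref{lem:one} $l$ times with $\sigma=0$, and then $m-l$ times with $\psi=\psi_l$ and $\sigma=b/(m-l)$. We obtain $z'\in\Ab(q)$, $\Phi_q^j(z')\le\psi_l$, and
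\begin{equation}\label{mono}
\Phi_q^i(z')\le\Phi_p^i(z)\quad\text{for all }i .
\end{equation}
By (F2), $\log q(z)-\log q(z')\le b\psi_l\le m/2$.

For the last claim, let $p_a=(1+\partial_i)^ap$ with $0\le a<m$. By \eqref{gain} and Lemma~\ref{lem:one} with $\sigma=0$, we have $\Gamma_{p_a}^j(z)\le\Gamma_p^j(z)$. So \eqref{mono} also holds for $p_a$, and reads $\Phi^i_{(1+\partial_i)^aq}(z')\le\Phi^i_{p_a}(z)$. Add $1$ to both sides and multiply over $a$.
\end{proof}

\subsection{The entropy law}
Let $B\in\R^{d\times d}$ be invertible and $C\in\R^{n\times d}$. For $t\in\mathbb Z$ put
\[
\bv_{t,i}=(CB^t)^\top\delta_i,\qquad G_t=\frac1n\sum_{i=1}^n\bv_{t,i}\bv_{t,i}^\top,\qquad X_t=\sum_{i\in\Omega_t}\bv_{t,i}\bv_{t,i}^\top .
\]
In this subsection, expectations refer to lists $\Omega_t$ whose entries are all independent and uniform. Let $Z_r=\E\det(X_0+\dots+X_{r-1})$. The main step is the following.

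\begin{proposition}\label{prop:key}
If $Z_r>0$, then for every $N\ge1$ there is a schedule such that every sequence $\by_t=CB^t\bv$ satisfies
\[
\frac nm\sum_{t<N+r}\sum_{i\in\Omega_t}\by_t(i)^2\ \ge\ \frac19\Big(\frac{\det(B)^2Z_r}{Z_{r+1}}\Big)^{1/m}\sum_{t<N}\|\by_t\|^2 .
\]
\end{proposition}

\begin{proof}
Since $B$ is invertible, we may work with the times $-N,\dots,r-1$. Put
\[
\Gamma_*=\Big(\frac{Z_{r+1}}{\det(B)^2Z_r}\Big)^{1/m},\qquad b_*=\frac m{9\Gamma_*},\qquad Q=\sum_{t=-N}^{-1}G_t,\qquad S=\sum_{t=-N}^{r}G_t .
\]
We must find an outcome with $\sum_{t=-N}^{r-1}X_t\succeq b_*Q$. Note that $Z_r>0$ implies $S\succ0$.

For $0\le a\le N$ and variables $z_{-N},\dots,z_r$, let
\[
P_a(z)=\E\det\Big(\sum_{t=-N}^rz_tG_t+\sum_{t=-a}^{r-1}X_t\Big)
=\prod_{t=-a}^{r-1}(1+\partial_t)^m\det\Big(\sum_{t=-N}^rz_tG_t\Big).
\]
The equality is (F3), and $P_a$ is real stable by (F1). Let $\zeta_a=-b\sum_{t=-a}^{-1}\delta_t$. We prove by induction on $a$ that, for every $b\in[0,b_*]$,
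\begin{equation}\label{claim}
\zeta_a\in\Ab(P_a)\qquad\text{and}\qquad\Gamma^r_{P_a}(\zeta_a)^m\le Z_{r+1}/Z_r .
\end{equation}
For $a=0$ we have $\zeta_0=0$ and $P_0(y)\ge Z_r>0$ for all $y\ge0$, and the second assertion is an equality.

Assume \eqref{claim} for some $a<N$. Then $\Gamma(b):=\Gamma_{P_a}^{-a-1}(\zeta_a)$ is continuous on $[0,b_*]$. Consider any $b\in[0,b_*]$ with
\begin{equation}\label{boot}
b\,\Gamma(b)\le\frac m{2e}.
\end{equation}
For this $b$, Lemma~\ref{lem:step} gives \eqref{claim} for $a+1$. Since $P_{a+1}$ is nondecreasing in each variable on $\Ab(P_{a+1})$, the lemma also gives
\begin{equation}\label{chain}
\Gamma(b)^mP_a(\zeta_a)=P_{a+1}(\zeta_a)\le e^{m/2}P_{a+1}(\zeta_{a+1})\le e^{m/2}P_{a+1}(\zeta_{a+1}+b\delta_{-1}).
\end{equation}

We now shift time. The map $Y\mapsto B^\top YB$ sends $G_t$ to $G_{t+1}$, and it sends $(X_t)_t$ to a sequence distributed as $(X_{t+1})_t$. Therefore
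\begin{align*}
\det(B)^2P_{a+1}(\zeta_{a+1}+b\delta_{-1})
&=\det(B)^2\,\E\det\Big(\sum_{t=-a-1}^{r-1}X_t-b\sum_{t=-a-1}^{-2}G_t\Big)\\
&=\E\det\Big(\sum_{t=-a}^{r}X_t-b\sum_{t=-a}^{-1}G_t\Big)\\
&=(1+\partial_r)^mP_a(\zeta_a)\le\frac{Z_{r+1}}{Z_r}P_a(\zeta_a).
\end{align*}
With \eqref{chain} this yields $\Gamma(b)\le\sqrt e\,\Gamma_*$. Hence $b\,\Gamma(b)\le m\sqrt e/9<m/(2e)$, because $2e^{3/2}<9$.

We have shown that \eqref{boot} implies the same inequality strictly. The continuous function $b\,\Gamma(b)$ thus vanishes at $0$ and never equals $m/(2e)$. So \eqref{boot} holds on all of $[0,b_*]$, and the induction is complete.

Finally take $b=b_*$ and
\[
Y=S^{-1/2}\Big(\sum_{t=-N}^{r-1}X_t+b_*(S-Q)\Big)S^{-1/2}.
\]
As $S-Q\succeq0$, the matrix $Y$ is a sum of independent terms $\xi\xi^\top$, some of them deterministic. For $x\le b_*$, \eqref{claim} gives
\[
\E\det(Y-xI)=P_N\big(\zeta_N+(b_*-x)\mathbf 1\big)/\det S>0 .
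\]
By (F4), some outcome has $Y\succeq b_*I$. This is the required inequality.
\end{proof}

\begin{proof}[The proof of Theorem~\ref{thm:general}]
We may assume $C\ne0$ and pass to the quotient by the invariant subspace $\bigcap_{t\ge0}\ker CB^t$. This only removes eigenvalues, so it does not increase $h(B)$. Now for every $t_0$, the vectors $\bv_{t,i}$ with $t\ge t_0$ span the state space. We can therefore choose a basis among them that uses each time at most once. Hence $Z_r>0$ for all large $r$.

We have $Z_r\le\det(mn\sum_{t<r}G_t)$. Hadamard's inequality in a Jordan basis of $B$ bounds this by a polynomial in $r$ times $\prod_j\max\{1,|\beta_j|\}^{2r}$. Consequently
\[
\liminf_{r\to\infty}\frac{Z_{r+1}}{Z_r}\le\prod_j\max\{1,|\beta_j|\}^2=\det(B)^2e^{2h(B)} .
\]
Choose $r$ for which the ratio is at most $(10/9)^m$ times the right side, and apply Proposition~\ref{prop:key}.

If the spectral radius is less than $1$, let $N\to\infty$ along a subsequence on which each $\Omega_t$ is eventually constant. The inequality passes to the limit by dominated convergence, since $\sum_{i\in\Omega_t}\by_t(i)^2\le m\|\by_t\|^2$.
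\end{proof}

\begin{proof}[The proof of Theorem~\ref{thm:main}]
Take $B$ and $C$ from \eqref{aug}, so that $\by_t=\bx_t$ and $\det(B)^2=e^{-2h}$. We need to bound $Z_{r+1}/Z_r$ for $r$ of order $k/m$.

If $\bx_{r-1}=\bx_r=0$, then $\bw=0$ and $\bx_0=0$. Thus $G_{r-1}+G_r\succ0$. Let $S=\sum_{t=0}^rG_t$ and $X=\sum_{t<r}X_t$. For $\tau>0$ put
\[
p(z)=\prod_{t<r}(1+\partial_t)^m\det\Big(\sum_{t=0}^rz_tG_t\Big),\qquad\phi_t=\Phi_p^t(\tau\mathbf 1).
\]
We record three properties.

(a) We have $\phi_t=\tr(G_tR)$, where $R=\E\operatorname{adj}(\tau S+X)/\E\det(\tau S+X)\succeq0$. So a linear inequality among the numbers $\|\bx_t\|^2$ that holds for all trajectories also holds among the numbers $\phi_t$.

(b) We have $\sum_{t<r}\phi_t/(1+\phi_t)\le2k/m$. To see this, consider
\[
f(u)=\E\det(\tau S+uX)=\prod_{t<r}(1+u\partial_t)^m\det\Big(\sum_{t=0}^rz_tG_t\Big)\Big|_{z=\tau\mathbf 1}.
\]
This polynomial has nonnegative coefficients and degree at most $2k$, so $f'(1)/f(1)\le2k$. Let $p_t$ be $p$ with one factor $1+\partial_t$ omitted, and let $\phi_t'=\Phi^t_{p_t}(\tau\mathbf 1)$. Then $f'(1)/f(1)=m\sum_{t<r}\phi'_t/(1+\phi'_t)$, and $\phi'_t\ge\phi_t$ by Lemma~\ref{lem:one}.

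(c) If $\phi_{r-1},\phi_r\le\beta$ for all $\tau>0$, then $Z_r>0$ and $Z_{r+1}/Z_r\le(1+\beta)^m$. Indeed, $S$ is dominated by a multiple of $G_{r-1}+G_r$, so $\frac d{d\tau}\log p(\tau\mathbf 1)=\tr(SR)$ is bounded. Hence $Z_r=p(0)>0$. Also $\Gamma_p^r(\tau\mathbf 1)\le1+\phi_r$ by \eqref{gain} and Lemma~\ref{lem:one}, and we let $\tau\to0$.

\emph{Part (i).} For $2l\le t$ we have $\bx_t-\bx_{t-l}=A^l(\bx_{t-l}-\bx_{t-2l})$. Hence $\|\bx_t\|\le2\|\bx_{t-l}\|+\|\bx_{t-2l}\|$ and
\begin{equation}\label{extrap}
\|\bx_t\|^2\le6\|\bx_{t-l}\|^2+3\|\bx_{t-2l}\|^2 .
\end{equation}
Let $l_0=\lceil8k/m\rceil$ and $r=2l_0+1\le19k/m$. By (b), fewer than $4k/m$ times $t'<r$ have $\phi_{t'}>1$. Fix $t\in\{r-1,r\}$. Each such $t'$ equals $t-l$ or $t-2l$ for at most two values of $l$. So some $l\in\{1,\dots,l_0\}$ has $\phi_{t-l},\phi_{t-2l}\le1$. By (a) and \eqref{extrap}, $\phi_t\le9$. By (c), $Z_r>0$ and $Z_{r+1}/Z_r\le10^m$.

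Apply Proposition~\ref{prop:key} with $N=s-r\ge2r$. Using \eqref{extrap} with $l=r$ for $N\le t<s$ gives $\sum_{t<s}\|\bx_t\|^2\le7\sum_{t<N}\|\bx_t\|^2$. The claim follows, since $9\cdot10\cdot7=630$.

\emph{Part (ii).} Let $r=s-2$. By (b), $\sum_{t<r}1/(1+\phi_t)\ge r-2k/m\ge2$. Each term is at most $1$, so there are times $a<a'<r$ with $\phi_a,\phi_{a'}\le r-1$. The increments of a trajectory are $\bx_{t+1}-\bx_t=A^t(\bx_1-\bx_0)$, and $A_k$ has an orthonormal eigenbasis with eigenvalues in $(0,1]$. Comparing coordinates in this basis gives
\[
\|\bx_t-\bx_{a'}\|\le(t-a')\|\bx_{a'}-\bx_a\|\qquad(t\ge a').
\]
Thus $\|\bx_t\|^2\le2r^2(\|\bx_a\|^2+\|\bx_{a'}\|^2)$ for $t\in\{r-1,r\}$, and (c) applies with $1+\beta\le4s^3$. Use Proposition~\ref{prop:key} with $N=2$. Finally, $\|\bx_t\|\le\|\bx_0\|+t\|\bx_1-\bx_0\|$ gives $\sum_{t<s}\|\bx_t\|^2\le2s^3(\|\bx_0\|^2+\|\bx_1\|^2)$.
\end{proof}

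\subsection{Random sampling}
Leverage scores can be capped by reducing weights \cite{Cohen}. The next lemma shows that for a time-invariant system the entropy limits how far the weights must fall.

\begin{lemma}\label{lem:weights}
Let $F$ be invertible with spectral radius less than $1$. For finitely many indices $i$, let $H_i\succeq0$ and $\rho_i>0$. Put $H_{t,i}=(F^t)^\top H_iF^t$, and assume $Q=\sum_{t\ge0}\sum_iH_{t,i}\succ0$. Fix $\kappa>0$. Call weights $a_{t,i}\in[0,1]$ \emph{admissible} if for all $t,i$
\[
a_{t,i}\tr\big(H_{t,i}M(a)^{-1}\big)\le\rho_i,\qquad\text{where }M(a)=\kappa Q+\sum_{t,i}a_{t,i}H_{t,i}.
\]
There is a largest admissible family $a$. It is positive and nondecreasing in $t$, and
\[
\sum_i\rho_i\log\frac1{a_{0,i}}\le2h(F).
\]
\end{lemma}

\begin{proof}
The zero family is admissible. Increasing the weights decreases $M(a)^{-1}$, so the pointwise supremum $a$ of all admissible families is admissible. Write $M=M(a)$ and $\tau_{t,i}=a_{t,i}\tr(H_{t,i}M^{-1})$. If $a_{t,i}<1$, then $\tau_{t,i}=\rho_i$, since otherwise this weight could be raised. Hence all weights are positive. The sum of all $\tau_{t,i}$ is at most the dimension, so only finitely many weights differ from $1$.

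Let $a'_{0,i}=0$ and $a'_{t,i}=a_{t-1,i}$. Since $Q\succeq F^\top QF$, we have $M(a')\succeq F^\top MF$. Thus $a'$ is admissible, and $a'\le a$. This is the monotonicity in $t$.

Now consider
\[
f(u)=\log\det\Big(\kappa F^\top QF+\sum_{t\ge1}\sum_ia_{t-1,i}^{1-u}\,a_{t,i}^{u}\,H_{t,i}\Big).
\]
Only finitely many terms depend on $u$. By the Cauchy--Binet formula the determinant is a sum of exponentials in $u$ with nonnegative coefficients, so $f$ is convex. Moreover $f(0)=\log\det(F^\top MF)=\log\det M-2h(F)$ and $f(1)\le\log\det M$. Therefore
\[
2h(F)\ge f'(0)=\sum_{t\ge1}\sum_i\tau_{t-1,i}\log\frac{a_{t,i}}{a_{t-1,i}}=\sum_i\rho_i\log\frac1{a_{0,i}} .
\]
In the last step the sum telescopes, because $\tau_{t-1,i}=\rho_i$ whenever $a_{t-1,i}<a_{t,i}$.
\end{proof}

\begin{proof}[The proof of Theorem~\ref{thm:random}]
Take $B,C$ from \eqref{aug}, and put
\[
\rho=\frac m{9\ell},\quad D=1+\frac h\rho,\quad T=\Big\lfloor\frac s4\Big\rfloor,\quad\eta=\frac{4D}T,\quad\kappa=e^{-8D},\quad F=e^{-\eta}B .
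\]
The hypothesis gives $T\ge8k/\rho$ and $s\le5T$. Hence $h(F)=h+2k\eta\le2\rho D$. Let $H_i=C^\top\delta_i\delta_i^\top C$ for $i\le n$. The quadratic form of $H_{t,i}$ is then $e^{-2\eta t}\bx_t(i)^2$.

\emph{Step 1: the distribution.} For a probability vector $\bq$, let $a(\bq)$ be given by Lemma~\ref{lem:weights} with $\rho_i=\frac\rho2(\bq(i)+\frac1n)$. Then $\sum_i\bq(i)\log(1/a_{0,i}(\bq))\le8D$. So $\bq$ lies in the set
\[
\mathcal F_i=\{\bq:a_{0,i}(\bq)\ge\kappa\}
\]
for some $i$ with $\bq(i)>0$. Each $\mathcal F_i$ is closed. Indeed, if $\bq_l\to\bq$, a subsequence of $a(\bq_l)$ converges pointwise. By dominated convergence its limit is admissible for $\bq$, and hence is at most $a(\bq)$.

The Knaster--Kuratowski--Mazurkiewicz lemma states that closed subsets of the simplex with this covering property have a common point $\bq$. Put $\bp=\frac12(\bq+\frac1n\mathbf 1)$ and $a=a(\bq)$. By monotonicity in $t$, we have $a_{t,i}\ge\kappa$ for all $t,i$.

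\emph{Step 2: truncation.} For a trajectory let $E_j=\sum_{jT\le t<(j+1)T}\|\bx_t\|^2$. From
\[
\bx_{t+jT}-\bx_t=\sum_{l<j}A^{lT}(\bx_{t+T}-\bx_t)
\]
we get $E_j\le2(j+1)^2(E_0+E_1)$. The quadratic form of $Q$ is at least $e^{-16D}(E_0+E_1)$. Since $s\ge4T$ and $D\ge1$,
\[
\sum_{t\ge s}\sum_iH_{t,i}\preceq2\sum_{j\ge4}(j+1)^2e^{-8D(j-2)}\,Q\preceq51e^{-16D}Q\preceq\frac\kappa3Q .
\]
Let $W=\sum_{t<s}\sum_ia_{t,i}H_{t,i}$. Then $W\succeq\frac23\kappa Q$ and $M(a)\preceq W+\frac43\kappa Q\preceq3W$. Admissibility now gives
\begin{equation}\label{lev}
a_{t,i}\tr(H_{t,i}W^{-1})\le3\rho\,\bp(i)=\frac{m\,\bp(i)}{3\ell}.
\end{equation}

\emph{Step 3: concentration.} To a node $i$ drawn at time $t$ attach the matrix $\frac{a_{t,i}}{m\bp(i)}W^{-1/2}H_{t,i}W^{-1/2}$. These $ms$ matrices are independent and positive semidefinite. Their expectations sum to $I_{2k}$, and their norms are at most $1/(3\ell)$ by \eqref{lev}. By the matrix Chernoff inequality \cite[Theorem 1.1]{Tropp}, the spectrum of their sum lies in $[1-\delta,1+\delta]$ except with probability at most $4ke^{-\delta^2\ell}=\epsilon$. This is the RIP, with $\omega_{t,i}=a_{t,i}e^{-2\eta t}\ge e^{-48D}$. The bound on $\gamma(\Omega)$ follows from $\omega_{t,i}/\bp(i)\le2n$.

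\emph{Step 4: uniform sampling.} Let $A_k$ be diagonal, and use $\rho=m/(9\mu\ell)$. In place of Step 1, apply Lemma~\ref{lem:weights} to the single matrix $C^\top C$ with the cap $\rho/2$. This gives weights $a_t\ge\kappa$ that do not depend on the node, and Step 2 gives $a_t\sum_i\tr(H_{t,i}W^{-1})\le3\rho/2$. The matrix $W$ now splits into $k$ blocks of size $2$, one for each frequency. Hence $\tr(H_{t,i}W^{-1})=\sum_{j\le k}U(i,j)^2c_{t,j}$, with $c_{t,j}\ge0$ independent of $i$. Each of these traces is therefore at most $\mu/n$ times their sum over $i$. So $a_t\tr(H_{t,i}W^{-1})\le m/(3\ell n)$, and Step 3 applies with $\bp=\frac1n\mathbf 1$.
\end{proof}

\begin{remark}\label{rem:iter}
The weights $a_t$ of Step 4, taken with $\rho=m/(9\ell)$, exist for every $A_k$. They are the decreasing limit of the monotone iteration
\[
a_t\leftarrow\min\Big\{1,\ \frac{\rho/2}{\sum_i\tr(H_{t,i}M(a)^{-1})}\Big\}
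\]
started at $a\equiv1$. Let $\bp_t$ be the average of the uniform distribution and the distribution proportional to $\tr(H_{t,i}W^{-1})$. Then \eqref{lev} holds with $\bp_t$ in place of $\bp$, and so does the conclusion of Theorem~\ref{thm:random}.
\end{remark}

\subsection{Optimality and reconstruction}
\begin{proof}[The proof of Theorem~\ref{thm:lower}]
(i) Choose a nonzero $\bx_0\in\spn(U_k)$ that vanishes at the sensors, and let $\bw=(I-A)\bx_0$. The trajectory is constant, and all its samples vanish.

In the remaining parts we only use trajectories with $\bw=0$.

(ii) The trajectories $(\lambda_l^tU\delta_l)_{t<s}$ with $k-j<l\le k$ are mutually orthogonal. On their span, the form $\frac nm\sum_{T\le t<s}\sum_{i\in\Omega_t}\bx_t(i)^2$ has trace at most
\[
\mu\sum_{l>k-j}\frac{\sum_{T\le t<s}\lambda_l^{2t}}{\sum_{t<s}\lambda_l^{2t}}\le\mu j\,|\lambda_{k-j+1}|^{2T}.
\]
The samples before time $T$ vanish on a subspace of dimension at least $j-mT$. The smallest eigenvalue of the form on this subspace is at most the trace divided by $j-mT$.

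(iii) There are finitely many schedules, and $\gamma\le n$ always. So it suffices to treat one schedule and large $\alpha$. Below, $K$ denotes constants independent of $\alpha$.

Let $q=\lceil k/m\rceil-1$, and let $\vartheta_j=\theta_{k-j}$ for $0\le j\le qm$. For each $t<q$ choose $m$ distinct nodes, including those in $\Omega_t$ if $t<s$. Form the $qm\times(qm+1)$ matrix $V$ with entries $U(i,k-j)e^{-\alpha t\vartheta_j}$, whose rows are indexed by the chosen pairs $(t,i)$. Let $c_j$ be $(-1)^j$ times the minor of $V$ without column $j$, and let $\bx_0=\sum_jc_jU\delta_{k-j}$. All samples before time $q$ vanish.

Expand $c_0$ along the $q$ blocks of rows. The $\vartheta_j$ are strictly decreasing, so as $\alpha\to\infty$ there is a unique dominant term. It assigns column $j$ to time $\lfloor(j-1)/m\rfloor$, and its coefficient is a product of nonzero minors. A sample at a time $t\ge q$ is, up to sign, the determinant of $V$ with one more row, and we bound it term by term using the rearrangement inequality. This gives
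\[
\|\bx_0\|\ge K^{-1}e^{-\alpha\sum_{j\ge1}\lfloor(j-1)/m\rfloor\vartheta_j},\qquad
|\bx_t(i)|\le Ke^{-\alpha\sum_{j\ge1}\lfloor j/m\rfloor\vartheta_j}\quad(t\ge q).
\]
Hence $\gamma(\Omega)\le K\exp(-2\alpha\sum_{l=1}^q\theta_{k-lm})$. To finish, note that $\alpha m\sum_{l=0}^q\theta_{k-lm}\ge h$ and $e^{\alpha\theta_k}=\|A_k^{-1}\|_2$.

(iv) We may assume $2h>1$. Let $\mathbf u_i=U_k^\top\delta_i$, so that $\|\mathbf u_i\|\le1$. For $a\in\{0,1\}$ put
\[
J_a=\sum_{t<s}\sum_{i\in\Omega_{a+t}}(A_k^t)^\top\mathbf u_i\mathbf u_i^\top A_k^t .
\]
Let $\sigma=mg/(nk\|A_k^{-1}\|_2^2)$ and $f(J)=\log\det(J+\sigma I)$. Since $J_0\preceq A_k^\top J_1A_k+\sum_{i\in\Omega_0}\mathbf u_i\mathbf u_i^\top$,
\[
f(J_0)\le f(A_k^\top J_1A_k)+m\log(1+1/\sigma).
\]
We always have $f(A_k^\top J_1A_k)\le f(J_1)$, because $A_k$ is a contraction.

With probability at least $1-\epsilon$ we have $\gamma(\Omega_1,\dots,\Omega_s)\ge g$. On this event $J_1\succeq\frac{mg}nI$, so $A_k^\top J_1A_k\succeq k\sigma I$ and
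\[
f(A_k^\top J_1A_k)\le\log\det(A_k^\top J_1A_k)+1\le f(J_1)-2h+1 .
\]
Take expectations. Stationarity gives $\E f(J_0)=\E f(J_1)$, and we obtain $(1-\epsilon)(2h-1)\le m\log(1+1/\sigma)$.
\end{proof}

\begin{proof}[The proof of Theorem~\ref{thm:rec}]
The samples of the trajectory $\bx_t^*-\bx_t$ are an orthogonal projection of $\be$, which gives the second inequality. The first follows from $\bw^*-\bw=(\bx_1^*-\bx_1)-A(\bx_0^*-\bx_0)$.

For the last claim, take a trajectory that attains $\gamma$, scaled so that its samples have norm $\varepsilon$. Both it and its negative produce the data $\bz=0$ under noise of norm $\varepsilon$. Any output has squared error at least $\sum_{t<s}\|\bx_t\|^2=\frac n{m\gamma}\varepsilon^2$ for one of the two.
\end{proof}

\end{document}
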